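\documentclass[11pt,english]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ws}{W^{\star}}
\newcommand{\Wss}{W^{\star 2}}
\newcommand{\Ys}{Y^{\star}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{specification}{Specification}

\title{\textbf{\LARGE Consistency of variable importance for causal forests: a short proof through forest averages}}
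\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'enard and Josse measure the contribution of an input to the heterogeneity of a treatment effect by refitting a causal forest without it, and correcting the new forest for confounding. Their main theorem states that the resulting importance is consistent. We give a short and self-contained proof. It rests on one fact, in the spirit of Stone's theorem: a forest-weighted average converges to the corresponding conditional expectation, even when the averaged values are replaced by consistent estimates. The corrected forest is a rational function of six such averages, and its limit is found by a one-line cancellation. The proof uses no smoothness assumption, and it treats all variables and groups of variables at once.
\end{abstract}

\section{Introduction}

\subsection{Context and Objectives}

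Causal forests \citep{wager2018,athey2019} estimate how the effect of a treatment varies between individuals, but they do not say which inputs are responsible for the variation. \citet{hines2022} score an input by the share of the variance of the effect that the other inputs leave unexplained. \citet{benard2023} estimate this score with a second causal forest, grown without the input and adjusted by a corrective term. Their Theorem~4, the consistency of this estimate, is the subject of the present article. Our numbering and comments refer to their 2023 preprint.

The only proof we know is the original one. It goes through two local moment identities, three successive pointwise consistency theorems, and a bias-variance analysis of the final sums. Elementary consistency proofs for honest trees have since been given by \citet{bladt2026}, and \citet{patinier2026} prove the consistency of an additive variant of causal forests. Both works assume a continuous input density and a growing number of observations per leaf. They do not apply here, since the density may be discontinuous and the leaves have bounded size.

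\paragraph{Contributions.}
We replace the chain of pointwise theorems by one statement about forest averages at a random query point, Proposition~\ref{prop:average}. Its proof follows the method of \citet{stone1977}: averaging is a bounded linear operation, so convergence needs to be checked only for Lipschitz functions and for bounded noise. The same bound allows the predictions of one forest to be plugged into another. The theorem then follows in a few lines, with no case distinction on the removed variable and without the Lipschitz conditions of the original statement.

No result about forests is taken from the literature. We use three classical tools, each stated where it is needed: Hoeffding's variance bound, the Glivenko--Cantelli theorem, and the $\varepsilon$-net theorem. Two conditions that the original proof uses tacitly, a growing number of trees and a moment of the outcome, are made explicit. Section~\ref{sec:vimp} recalls the estimate, Section~\ref{sec:theory} states the results, and Appendix~\ref{app} contains the proofs.

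\subsection{Definitions}

An observation consists of inputs $\bX\in[0,1]^p$, a treatment $W\in\{0,1\}$, and an outcome $Y=Y(W)$, where
\[
Y(w)=\mu(\bX)+w\,\tau(\bX)+\varepsilon(w),\qquad \E[\varepsilon(w)\mid\bX]=0,\qquad w\in\{0,1\}.
\]
The function $\tau$ is the treatment effect. We work under unconfoundedness.

\begin{assumption}\label{A:unconf}
Given $\bX$, the treatment $W$ is independent of $(Y(0),Y(1))$.
\end{assumption}

Let $\pi(\bX)=\E[W\mid\bX]$ and $v=\pi(1-\pi)$. The centered variables are $\Ws=W-\pi(\bX)$ and $\Ys=Y-\E[Y\mid\bX]$. Assumption~\ref{A:unconf} gives $\E[\varepsilon(W)\mid\bX,W]=0$, and hence the decomposition $\Ys=\tau(\bX)\Ws+\varepsilon(W)$ of \citet{robinson1988}. Therefore
\begin{equation}\label{eq:moments}
\E[\Ws\mid\bX]=\E[\Ys\mid\bX]=0,\quad \E[\Wss\mid\bX]=v(\bX),\quad \E[\Ws\Ys\mid\bX]=v(\bX)\tau(\bX).
\end{equation}
Inside expectations and averages, we shorten $\tau(\bX)$ and $v(\bX)$ to $\tau$ and $v$. We write $\|Z\|_q=\E[|Z|^q]^{1/q}$.

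\section{Variable Importance with Causal Forests}\label{sec:vimp}

\subsection{Theoretical Definition}

Fix a set $J\subsetneq\{1,\dots,p\}$ of inputs to remove, possibly empty. The remaining inputs form a vector $\bU=\bX^{(-J)}$ of dimension $d\ge1$ and law $\nu$. The importance of $J$ is
\[
\mathrm I^{(J)}=\frac{\E[(\tau(\bX)-g(\bU))^2]}{\V[\tau(\bX)]},\qquad\text{where } g(\bU)=\E[\tau\mid\bU].
\]
The theorem of \citet{benard2023} concerns $J=\{j\}$.

\subsection{Causal Random Forests}

As in that theorem, a training sample consists of $n$ independent copies $(\bX_i,\Ws_i,\Ys_i)$ of the centered observation. A forest with inputs $\bU$ has $M$ trees, whose randomizations $\Theta_1,\dots,\Theta_M$ are iid and independent of the data. Each tree draws $a_n$ observations uniformly without replacement, and picks $s=\lfloor a_n/2\rfloor$ of them at random as its \emph{estimation points}. It then partitions $[0,1]^d$ by recursive axis-parallel splits. The leaf containing $\bu$ is denoted by $L(\bu)$.

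Given numbers $Z_1,\dots,Z_n$, let $T_\ell(\bu)$ be the mean of the $Z_i$ over the estimation points of tree $\ell$ that lie in its leaf $L(\bu)$. The \emph{forest average} is
\[
\av{Z}_{\bu}=\frac1M\sum_{\ell=1}^M T_\ell(\bu).
\]
This is the weighted sum $\sum_i\alpha_i(\bu)Z_i$ of \citet{athey2019}. For a function $\varphi$ of the inputs, $\av{\varphi}_{\bu}$ is the average of the values $\varphi(\bX_i)$. With all averages taken at $\bu=\bx^{(-J)}$, the causal forest is
\begin{equation}\label{eq:forest}
\tau^{(-J)}_{M,n}(\bx)=\frac{\av{\Ws\Ys}-\av{\Ws}\av{\Ys}}{\av{\Wss}-\av{\Ws}^2}.
\end{equation}
Ratios with a null denominator are set to zero.

\subsection{Variable Importance Algorithm}

The algorithm uses three independent samples. On the first, formula~\eqref{eq:forest} with all inputs gives the initial forest $\tau_{M,n}$. On the second, an independently randomized forest with inputs $\bU$ gives $\tau^{(-J)}_{M,n}$, and its averages define the corrected forest
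\begin{equation}\label{eq:corrected}
\theta^{(-J)}_{M,n}(\bx)=\tau^{(-J)}_{M,n}(\bx)-\frac{\av{\Wss\tau_{M,n}}-\av{\Wss}\av{\tau_{M,n}}}{\av{\Wss}-\av{\Ws}^2}.
\end{equation}
The third sample provides query points $\bX'_1,\dots,\bX'_n$. If $\overline{\tau_{M,n}}$ is the mean of the $\tau_{M,n}(\bX'_i)$, the importance estimate is
\[
\mathrm I_n^{(J)}=R_n^{(J)}-R_n^{(\emptyset)},\qquad
R_n^{(J)}=\frac{\sum_{i=1}^n\big[\tau_{M,n}(\bX'_i)-\theta^{(-J)}_{M,n}(\bX'_i)\big]^2}{\sum_{i=1}^n\big[\tau_{M,n}(\bX'_i)-\overline{\tau_{M,n}}\big]^2}.
\]
Here $R_n^{(\emptyset)}$ is the term that \citet{benard2023} denote by $\mathrm I_n^{(0)}$.

\section{Theoretical Properties}\label{sec:theory}

Assumption~\ref{A:unconf} and the following conditions are in force in all statements.

\begin{assumption}\label{A:density}
The density of $\bX$ on $[0,1]^p$ lies between two constants $0<c_1\le c_2<\infty$.
\end{assumption}

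\begin{assumption}\label{A:model}
The effect $\tau$ is bounded, $\V[\tau(\bX)]>0$, $0<\pi<1$, and $\|Y\|_q<\infty$ for some $q\in(1,\infty)$.
\end{assumption}

\begin{specification}\label{S:forest}
Trees are honest: the partition is computed from $\Theta_\ell$ and the subsample, and it depends on the estimation points at most through their inputs $\bU_i$. Each child of a node receives a fraction at least $\gamma>0$ of its observations. Given the subsample and the earlier splits, each direction is chosen with probability at least $\delta>0$. Finally, $a_n\to\infty$, $a_n/n\to0$, and $M=M_n\to\infty$.
\end{specification}

\begin{specification}\label{S:leaves}
Every leaf holds between $1$ and $t_0$ estimation points. The estimates~\eqref{eq:forest} and~\eqref{eq:corrected} are truncated to $[-K,K]$, where $K\ge\sup|\tau|$.
\end{specification}

The fraction $\gamma$ may refer to the whole subsample or to either half. Letting the splits see the inputs of the estimation points, as in \citet{wager2018}, covers the extra splits that \citet{benard2023} use to enforce the threshold $t_0$. Leaves are nonempty so that the weights sum to one, as they do in that work.

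\paragraph{Two tacit conditions.}
The original statement mentions neither $M\to\infty$ nor a moment of $Y$. Its proof relies on both when it bounds the variance of $\av{WY}$ by $O(a_n/n)$, which is a bound for infinitely many trees and outcomes of finite variance. We ask for less, since $M$ may grow at any rate and any $q>1$ will do.

The number of trees cannot stay fixed. If $M=t_0=1$, all denominators vanish and $\mathrm I_n^{(J)}=0$. More generally, take independent standard Gaussian noise and splits that ignore the outcomes. When its denominator is not zero, the ratio~\eqref{eq:forest} is a sum $\sum_i\beta_i\Ys_i$ of at most $Mt_0$ terms, with $\sum_i\beta_i\Ws_i=1$. Given the inputs, treatments and trees, it is Gaussian with variance $\sum_i\beta_i^2\ge1/(Mt_0)$, so the forest is inconsistent for fixed $M$.

\paragraph{Forest averages.}
We begin with two familiar facts: a forest averages out noise, and its leaves shrink. Versions of them are due to \citet{meinshausen2006}, \citet{wager2018} and \citet{athey2019}, and the original proof imports both. We include short proofs along the same lines.

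\begin{proposition}\label{prop:basic}
(i) Let $\xi$ be a function of one observation, with $\E[\xi\mid\bU]=0$ and $\E[\xi^2\mid\bU]\le\sigma^2$. Then $\E[\av{\xi}_{\bu}^2]\le\sigma^2(a_n/n+1/M)$ for every $\bu$.

(ii) We have $\sup_{\bu}\E[\operatorname{diam}L(\bu)]\to0$.
\end{proposition}

From now on, the query point $\bX$, and with it $\bU$, is random and independent of everything else. Random variables $Z_1,\dots,Z_n$ are \emph{admissible} for a forest if they are, jointly with its training sample, independent of its randomization $(\Theta_1,\dots,\Theta_M)$. The next bound plays the part of the first condition in the theorem of \citet{stone1977}. It holds because a leaf with few points typically has mass of order $1/s$. To show this we count tree partitions, a technique used for data-dependent histograms by \citet{lugosi1996} and \citet[Chapter~21]{devroye1996}.

\begin{proposition}\label{prop:stone}
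There is a constant $C$, independent of $n$ and $M$, such that all admissible variables satisfy
\[
\E\big[\av{|Z|}_{\bU}\big]\le C\max_i\|Z_i\|_q .
\]
\end{proposition}

A density argument turns these bounds into the only convergence result that we need.

\begin{proposition}\label{prop:average}
Let $Z\in\mathbb L^q$ be a function of one observation, with values $Z_i$ on the training sample. If $\hat Z_1,\dots,\hat Z_n$ are admissible and $\max_i\|\hat Z_i-Z_i\|_q\to0$, then
\[
\av{\hat Z}_{\bU}\longrightarrow\E[Z\mid\bU]\quad\text{in }\mathbb L^1 .
\]
\end{proposition}

\paragraph{Consistency.}
We may thus replace each average in~\eqref{eq:forest} and~\eqref{eq:corrected} by a conditional expectation. By~\eqref{eq:moments}, the causal forest tends to
\[
h(\bU)=\frac{\E[v\tau\mid\bU]}{\E[v\mid\bU]},
\]
and the corrective term tends to $h(\bU)-g(\bU)$. The function $h$ cancels, which gives the main theorem.

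\begin{theorem}[Theorem 4 of \citealp{benard2023}]\label{thm:main}
Under Assumptions~\ref{A:unconf}--\ref{A:model} and Specifications~\ref{S:forest} and~\ref{S:leaves}, we have for every $J\subsetneq\{1,\dots,p\}$
\[
\theta^{(-J)}_{M,n}(\bX)\longrightarrow\E[\tau(\bX)\mid\bX^{(-J)}]\ \text{ in }\mathbb L^2,
\qquad\text{and}\qquad
\mathrm I_n^{(J)}\pto\mathrm I^{(J)}.
\]
\end{theorem}

Without the correction, the same proof applies with $h$ in place of $g$. Since $\tau-g$ is orthogonal to functions of $\bU$, the limit is then $\mathrm I^{(J)}+\E[(h-g)^2]/\V[\tau]$. This is the bias formula of Theorem~5 in \citet{benard2023}.

Working at a random query point also avoids three delicate steps of the original argument. First, its bound on the plug-in error carries a factor $Mt_0$, which does not stay bounded. Second, it applies pointwise consistency at a random point whose law changes with $n$. Third, it reuses a Lipschitz argument for conditional expectations given $\bU$, which need not be continuous. For example, take $p=2$, $J=\{1\}$, $\tau(\bx)=x^{(1)}$, and the density $1+(x^{(1)}-1/2)\mathbf 1_B(x^{(2)})$ for an arbitrary Borel set $B$. Then $g=1/2+\mathbf 1_B/12$.

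\paragraph{Fixed query points.}
Theorem~\ref{thm:main} needs no pointwise result, but the intermediate Theorem~3 of \citet{benard2023} follows from the same cancellation. Since $g$ is only defined almost everywhere, we state it at points of continuity.

\begin{theorem}\label{thm:pointwise}
Suppose also that $\pi$ and $\tau$ are continuous and that $\E[Y^2\mid\bX]$ is bounded. If a bounded version of $g$ is continuous at $\bx^{(-J)}$, then $\theta^{(-J)}_{M,n}(\bx)\pto g(\bx^{(-J)})$.
\end{theorem}

The proof of Theorem~\ref{thm:pointwise} uses Proposition~\ref{prop:basic} alone. When its hypotheses hold at every point, dominated convergence leads directly to the last step of the proof of Theorem~\ref{thm:main}, and Propositions~\ref{prop:stone} and~\ref{prop:average} can be skipped.

\section{Conclusion}

The consistency of the importance measure of \citet{benard2023} has two separate causes. Forest averages converge to conditional expectations, which has nothing to do with causality. The causal model enters through the four moments~\eqref{eq:moments}, which make the correction cancel the weighting by $\pi(1-\pi)$. Like the original theorem, our result concerns exactly centered data and independent samples. Centering estimated on the training sample would let the splits depend on all outcomes, and is not covered here. Neither are outcomes with no moment beyond the first.

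\appendix

\section{Proofs of Propositions \ref{prop:basic}--\ref{prop:average} and Theorems \ref{thm:main}--\ref{thm:pointwise}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) Condition on $\Theta_1$, on the inputs $\bU_i$ of the estimation points of the first tree, and on the rest of its subsample. By honesty, $T_1(\bu)$ is then a fixed convex combination of centered variables with second moments at most $\sigma^2$. Hence $\E[T_1(\bu)]=0$ and $\E[T_1(\bu)^2]\le\sigma^2$.

Given the training sample, the trees are iid, so the conditional variance of $\av{\xi}_{\bu}$ has expectation at most $\sigma^2/M$. Its conditional mean is a centered U-statistic of order $a_n$, whose kernel is the expectation of $T_1(\bu)$ given the unordered subsample. The variance of such a statistic is at most $a_n/n$ times that of its kernel \citep[Theorem~5.2]{hoeffding1948}, hence at most $\sigma^2a_n/n$. Adding the two terms gives (i).

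(ii) Fix a depth $D$. Let $G$ be the event that the empirical measures of both halves of the subsample are within $\gamma^D/4$ of $\nu$ on all axis-parallel boxes. Empirical measures converge uniformly on boxes by the Glivenko--Cantelli theorem, so $\P(G)\to1$.

A cell of depth at most $D$ holds a fraction at least $\gamma^D$ of the observations. On $G$, its $\nu$-mass is therefore between $3/4$ and $5/4$ times that fraction. It also holds at least $s\gamma^D/2$ estimation points, so it is not a leaf when $n$ is large. Thus, on $G$ and down to depth $D$, each child has at least $\gamma/2$ times the mass of its parent. The density of $\nu$ lies in $[c_1,c_2]$, so each child has at least $c=\gamma c_1/(2c_2)$ times the volume of its parent. As this holds for both children, a split multiplies the side that it cuts by at most $1-c$.

Given a subsample in $G$, the expected length of each side of the cell containing $\bu$ is then multiplied by at most $1-\delta c$ at each level. Hence
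\[
\sup_{\bu}\E[\operatorname{diam}L(\bu)]\le d(1-\delta c)^D+d\,\P(G^c).
\]
Let $n\to\infty$, and then $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stone}]
By linearity, it is enough to consider one tree. Let $\mathcal E$ be the set of indices of its estimation points, and let $\nu_1\ge\dots\ge\nu_s$ be the masses of its leaves, padded with zeros. Set $r=q/(q-1)$. Integrating over $\bU$ and applying H\"older's inequality, we get
\[
\E\big[\av{|Z|}_{\bU}\big]\le\E\Big[\sum_{\text{leaves }L}\nu(L)\max_{i\in\mathcal E:\,\bU_i\in L}|Z_i|\Big]
\le\E\Big[\sum_{k=1}^s\nu_k^r\Big]^{1/r}\,\E\Big[\sum_{i\in\mathcal E}|Z_i|^q\Big]^{1/q}.
\]
The set $\mathcal E$ is independent of the $Z_i$, so the last factor is at most $s^{1/q}\max_i\|Z_i\|_q$. It remains to show that
\begin{equation}\label{eq:masses}
\sum_{k=1}^s\E[(s\nu_k)^r]=O(s).
\end{equation}

We use the $\varepsilon$-net theorem \citep{haussler1987,blumer1989}. If a class of sets picks out at most $N$ subsets from any $2s$ points, then $s$ independent draws from $\nu$ miss some member of mass greater than $\eta$ with probability at most $2N2^{-s\eta/2}$.

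Fix $k\le s$ and let $b=1+2d+2t_0$. Let $\mathcal A$ be the class of all unions of leaves of axis-parallel trees with $bk$ leaves. Cuts may be strict or not, and leaves may be empty. The subset that such a union picks out from $2s$ points is determined by the shape of the tree, the directions of the cuts, the selected leaves, and the number of points in each leaf. Indeed, these numbers tell how many points each node sends to the left, and those are its lowest points in the direction of the cut. Hence we may take
\[
N=(4\cdot d\cdot 2)^{bk}\binom{2s+bk}{bk}\le(16\,e\,d\,s/k)^{bk}.
\]

Now suppose $\nu_k>0$. From each of the $k$ heaviest leaves of our tree, delete the hyperplanes orthogonal to the first axis that pass through its estimation points. The union $A$ of what remains has mass at least $k\nu_k$ and contains no estimation point. Moreover, $A\in\mathcal A$. To see this, keep only the $k-1$ splits that have one of these $k$ leaves below each child. They form a tree with $k$ cells, each containing one of the leaves. In each cell, $2d$ cuts isolate the leaf, and $2t_0$ more cuts isolate the hyperplanes.

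Let $\lambda_k=2b\log_2(16eds/k)$. The $\varepsilon$-net theorem with $\eta=k(\lambda_k+y)/s$ gives
\[
\P(s\nu_k>\lambda_k+y)\le2\cdot2^{-ky/2}\le2\cdot2^{-y/2}\qquad\text{for all }y\ge0.
\]
So $\E[(s\nu_k)^r]\le C'\log^r(es/k)$, where $C'$ depends only on $d$, $t_0$ and $r$. This proves~\eqref{eq:masses}, because $\sum_{k\le s}\log^r(es/k)\le s\int_0^1\log^r(e/z)\,dz$ and the integral is finite.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
By Proposition~\ref{prop:stone} applied to $\hat Z_i-Z_i$, we may assume that $\hat Z_i=Z_i$. By the same proposition, the linear maps $Z\mapsto\av{Z}_{\bU}-\E[Z\mid\bU]$ from $\mathbb L^q$ to $\mathbb L^1$ have norm at most $C+1$ for all $n$. So it suffices to treat a dense set of variables $Z$.

Take $Z=\varphi(\bU)+\xi$, where $\varphi$ is Lipschitz, $\xi$ is bounded, and $\E[\xi\mid\bU]=0$. These variables are dense: truncate $Z$, and then approximate its conditional expectation in $\mathbb L^q(\nu)$ by a Lipschitz function. For such $Z$, Proposition~\ref{prop:basic} gives
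\[
\E\big|\av{Z}_{\bU}-\varphi(\bU)\big|\le\operatorname{Lip}(\varphi)\,\E[\operatorname{diam}L(\bU)]+\|\xi\|_\infty\sqrt{a_n/n+1/M}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All averages are taken at the random point $\bU$. By Proposition~\ref{prop:average} and~\eqref{eq:moments},
\[
\av{\Ws}\pto0,\qquad\av{\Ys}\pto0,\qquad\av{\Wss}\pto\E[v\mid\bU]>0,\qquad\av{\Ws\Ys}\pto\E[v\tau\mid\bU].
\]
So $\tau^{(-J)}_{M,n}(\bX)\pto h(\bU)$. Truncation does not affect this limit, which lies in $[-K,K]$. When no input is removed, $h=\tau$. The initial forest is bounded, so it satisfies $\|\tau_{M,n}(\bX)-\tau(\bX)\|_q\to0$.

Each input $\bX_i$ of the second sample is an independent query point for the initial forest, and the values $\tau_{M,n}(\bX_i)$ are admissible for the second forest. As $|\Ws|\le1$, Proposition~\ref{prop:average} gives
\[
\av{\tau_{M,n}}\pto g(\bU),\qquad\av{\Wss\tau_{M,n}}\pto\E[\Wss\tau\mid\bU]=\E[v\tau\mid\bU].
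\]
Substituting in~\eqref{eq:corrected}, we obtain
\[
\theta^{(-J)}_{M,n}(\bX)\pto h(\bU)-\frac{\E[v\tau\mid\bU]-\E[v\mid\bU]\,g(\bU)}{\E[v\mid\bU]}=g(\bU).
\]
Truncation again leaves the limit unchanged, and makes the convergence hold in $\mathbb L^2$.

Finally, $R_n^{(J)}$ is a function of the means of $(\tau_{M,n}-\theta^{(-J)}_{M,n})^2$, $\tau_{M,n}^2$ and $\tau_{M,n}$ over the query points $\bX'_i$. Replace $\tau_{M,n}$ by $\tau$ and $\theta^{(-J)}_{M,n}$ by $g$. All four functions are bounded by $K$, so by the triangle inequality each mean changes by a term that vanishes in $\mathbb L^1$. The law of large numbers and $\V[\tau]>0$ then give $R_n^{(J)}\pto\mathrm I^{(J)}$. In particular $R_n^{(\emptyset)}\pto\mathrm I^{(\emptyset)}=0$, and so $\mathrm I_n^{(J)}\pto\mathrm I^{(J)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
Here averages are taken at a fixed $\bu=\bx^{(-J)}$, and $o_p(1)$ denotes a term $\Delta_n(\bu)$ with $\sup_{\bu}\P(|\Delta_n(\bu)|>\eta)\to0$ for all $\eta>0$. By Proposition~\ref{prop:basic}(i), the averages of $\Ws$, $\Ys$, $\Ws\varepsilon(W)$, $\Wss-v$ and $\tau-g$ are $o_p(1)$. Hence $\av{\Wss}\ge\min v+o_p(1)$, where $\min v>0$ by continuity, and
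\[
\tau^{(-J)}_{M,n}(\bx)=\av{\Wss\tau}/\av{\Wss}+o_p(1).
\]
The ratio lies in $[-K,K]$, so truncation preserves this expansion.

For the initial forest, the ratio is within $\av{|\tau-\tau(\bx)|}/\av{\Wss}$ of $\tau(\bx)$. This bound is $o_p(1)$ by Proposition~\ref{prop:basic}(ii) and the uniform continuity of $\tau$. By boundedness, $\rho_n=\sup_{\bx}\E|\tau_{M,n}(\bx)-\tau(\bx)|\to0$.

Conditioning on the second sample and its trees gives $\E[\av{|\tau_{M,n}-\tau|}]\le\rho_n$. The corrective term in~\eqref{eq:corrected} is therefore $\av{\Wss\tau}/\av{\Wss}-\av{\tau}+o_p(1)$, and
\[
\theta^{(-J)}_{M,n}(\bx)=\av{\tau}+o_p(1)=\av{g}+o_p(1).
\]
Since $g$ is bounded and continuous at $\bu$, Proposition~\ref{prop:basic}(ii) gives $\av{g}_{\bu}\pto g(\bu)$.
\end{proof}

\end{document}
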